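# A Sharp Learning-Rate Threshold for Implicit Gradient Descent on Multi-Scale Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit gradient descent (IGD) was proposed for physics-informed neural networks (PINNs) to handle multi-scale solutions. Its convergence theory, however, covers only networks so wide that they behave like a fixed kernel. We analyze IGD beyond that regime for two-layer tanh networks of width $m$. For two-scale solutions with fine frequency $K$, we prove a sharp transition at the learning rate $\eta_c=\sqrt m/(2\Lambda K)$, where $\Lambda$ is explicit. Below $\eta_c$, IGD misses the fine scale for a training time exponential in a power of $K$, at every width, and so does gradient descent with sufficient decrease. Above $\eta_c$, a single step removes a fixed fraction of the loss. That fraction tends to one as $\eta/\eta_c$ and $K$ grow, already at width $O(K^2)$. We also show that, in fixed dimension, the nonconvex implicit step can be solved almost optimally in polynomial time, far beyond $\eta_c$. One computed step then approximates the PDE solution to accuracy $\varepsilon$ at cost polynomial in $K$ and $1/\varepsilon$. None of the results assumes a lower bound on a Gram matrix.

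## 1. Introduction

A physics-informed neural network [3] approximates the solution of a partial differential equation by minimizing the squared residuals of the equation and its boundary conditions at collocation points. The method is easy to set up, but training often fails when the solution contains several length scales. Gradient descent (GD) fits the coarse scale and then makes little further progress.

Li, Chen and Huang [2] proposed to treat such problems with implicit gradient descent, that is, the proximal point method [26]
$$
w(k+1)\in\operatorname*{argmin}_w\Big\{L(w)+\frac{|w-w(k)|^2}{2\eta}\Big\}.
$$
Xu, Du, Kong, Shan, Huang and Li [1] proved that IGD drives the training loss of a two-layer PINN to zero for any learning rate $\eta$. Their theorem requires a width of order at least $\max\{\lambda_0^{-4},\eta^4\lambda_0^{-2}\}$, where $\lambda_0$ is the least eigenvalue of a Gram matrix. At this width the neurons barely move, and IGD acts as a stable discretization of the linear dynamics that GD also follows.

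The motivating question is therefore still open. Can IGD, counting the cost of its inner problems, solve a multi-scale PDE that GD cannot solve in comparable time? The discussion in [1] lists three related open issues: the error in the inner problem, efficient algorithms for it, and the generalization of the trained network.

We answer the question affirmatively and address all three issues. The mechanism is that the implicit step compares distant points of parameter space. A neuron can jump to the frequency of the fine scale once the resulting gain exceeds the proximal penalty, even if the gradient carries almost no information about that scale.

### 1.1 Contributions

- **A sharp threshold.** For two-scale solutions we determine the critical learning rate $\eta_c$, including its constant (Theorem 3.1). If $\eta\le(1-\alpha)\eta_c$, the fine scale stays unlearned for time $\exp(cK^\kappa)$. If $\eta\ge(1+\alpha)\eta_c$ and $m\ge K^2$, the first step removes a fixed fraction of the loss.

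- **Loss bounds without a Gram matrix.** For general solutions with frequency scale $K$, one step at width $m\gtrsim K^2$ reduces a loss of order $K^4$ by a factor $O(\sqrt m/(K\eta))+o(1)$ (Theorem 3.2). Smaller orders of width cannot represent the fine scale.

- **A polynomial-time inner solver.** Updating one neuron at a time solves the nonconvex inner problem almost optimally for learning rates up to $o(m^{2/3})$ (Theorem 3.3).

- **A separation in total cost.** One computed implicit step approximates the PDE solution in $L^2$ at polynomial cost (Theorem 3.4). With the same network, initialization and loss, GD needs $\exp(cK^\kappa)$ iterations (Corollary 3.1).

### 1.2 Related Work

**Optimization of PINNs:** Neural tangent kernel arguments [4, 5] give zero training loss for GD [6, 7] and IGD [1], at a width governed by $\lambda_0$. Recent infinite-width results treat nonlinear equations [8] and second-order methods [9]. Minimizing movements in function space, with inexact neural inner solves, are studied in [10]. These results do not give a total cost polynomial in the frequency of the solution.

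**Spectral bias and large steps:** Slow learning of high frequencies is documented in [11, 12]. It is analyzed for PINN kernels in [13] and for finite ReLU networks in [14]. Our lower bound concerns the nonlinear dynamics, includes implicit steps, and proves rather than assumes that the weights stay bounded. Large explicit steps can also leave the kernel regime [15, 16, 17]. Those steps follow the gradient, whose fine-scale part is of size $e^{-c\sqrt K}$ in our problem.

**Techniques:** Theorem 3.2 adapts the Fourier representation and sampling argument of Barron [18]. Nonconvex problems with many small agents are known to have small duality gaps [20, 21], a fact applied to networks in [22]. Greedy PDE solvers are analyzed in [19]. Theorem 3.3 belongs to this family and sums single-agent deviations as in [23]. Its new point is that the proximal term controls the gap, despite the scaling $m^{-1/2}$ and the unbounded PINN features. The lower bound uses norming sets for polynomials [24] and a Łojasiewicz-type length argument [25].

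### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\Omega)$, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The relation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Positive constants $c,C$ may depend on the dimension, the PDE operator and quantities declared fixed. They never depend on $K$, the width, the mesh size, the learning rates or the iteration number. The symbol $o(1)$ refers to $K\to\infty$.

## 2. Preliminaries

Let $\Omega=(0,1)^d$ and let $\Gamma$ be a nonempty union of its faces. We consider
$$
\mathcal Lu:=-\sum_{i,j}A_{ij}\partial_i\partial_ju+b\cdot\nabla u+b_0u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{2.1}
$$
with constant real coefficients, $A_{11}=1$, and solution $u^*$. To turn a small residual into a small error, and only for that purpose, we use the stability estimate
$$
\|v\|\lesssim\|\mathcal Lv\|+\|v\|_{L^2(\Gamma)},\qquad v\in C^2(\bar\Omega). \tag{2.2}
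$$
It holds for the Dirichlet problems of the Poisson and nonresonant Helmholtz equations. It also holds for the heat equation of [1], with $x_d$ as time. In each case one solves the homogeneous adjoint boundary problem with source $v$ by sine series, and applies Green's formula and the trace theorem.

Put $D=d+1$ and $\sigma=\tanh$. For $\theta=(\omega,\beta)\in\mathbb R^D$ let $\sigma_\theta(x)=\sigma(\omega\cdot x+\beta)$. We use the network of [1] with biases,
$$
u_w=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma_{w_r},\qquad a_r\in\{-1,1\},
$$
and train only $w=(w_1,\dots,w_m)$.

The $n_1$ interior points $x_p$ and the $n_2$ boundary points $y_j$ are the cell centers of uniform grids of mesh $h$ on $\Omega$ and $\Gamma$, where $1/h\in\mathbb N$. Define
$$
\mathcal Sv=\Big(\big(n_1^{-1/2}\mathcal Lv(x_p)\big)_p,\ \big(n_2^{-1/2}v(y_j)\big)_j\Big),\qquad \phi(\theta)=\mathcal S\sigma_\theta ,
$$
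$$
\nu(w)=\mathcal S(u_w-u^*),\qquad L(w)=\tfrac12|\nu(w)|^2 .
$$
This is the usual PINN loss, and we write $L(k)=L(w(k))$. With $\sigma$ and its derivatives evaluated at $\omega\cdot x+\beta$, we have
$$
\mathcal L\sigma_\theta=-(\omega^TA\omega)\sigma''+(b\cdot\omega)\sigma'+b_0\sigma,\qquad |\phi(\theta)|+|\nabla\phi(\theta)|\lesssim(1+|\omega|)^2. \tag{2.3}
$$

Throughout, IGD means
$$
w(k+1)\in\operatorname*{argmin}_wF_{w(k)}(w),\qquad F_z(w)=L(w)+\frac{|w-z|^2}{2\eta}. \tag{2.4}
$$
The learning rate $\eta=\eta_k$ may vary. Minimizers exist by coercivity, and any of them may be chosen. Each satisfies
$$
w(k+1)=w(k)-\eta\nabla L(w(k+1)). \tag{2.5}
$$

The threshold theorem uses two assumptions.

**Assumption 2.1.** The $w_r(0)$ are i.i.d. with a fixed density supported on $\Theta=[-W,W]^D$ and bounded below there by a positive constant. The $a_r$ are independent uniform signs, independent of $w(0)$.

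Uniform and coordinatewise truncated Gaussian initializations qualify.

**Assumption 2.2.** The solution is $u^*=u_c+u_f$, where
$$
u_c=\int_\Theta\sigma_\theta\,d\mu_c(\theta),\qquad u_f(x)=\chi(x)\cos(Kx_1).
$$
Here $\mu_c$ is a fixed finite signed measure. The fixed function $\chi\in C_c^\infty(\Omega)$ is nonnegative, is not identically zero, and satisfies $|\partial^{\mathbf i}\chi|\le C^{|\mathbf i|+1}(\mathbf i!)^2$ for every multi-index $\mathbf i$.

Thus the coarse part is any network with weights at the initialization scale, and $\chi$ may be a product of standard bump functions. Note that $\|u_f\|\to\|\chi\|/\sqrt2$.

The upper bounds hold for more general solutions. For $K\ge1$ define the scaled Barron norm
$$
\|v\|_{B_K}=\inf\Big\{\int(1+|\xi|/K)^5\,d|\mu|(\xi):\ v(x)=\int e^{i\xi\cdot x}d\mu(\xi)\text{ on }\bar\Omega\Big\}.
$$
It is nonincreasing in $K$, and $\|v\|_{C^j(\bar\Omega)}\lesssim K^j\|v\|_{B_K}$ for $j\le3$. It is bounded uniformly in $K$ for $u_f$. The same is true for $\sin\pi x_1\sin\pi x_2+0.1\sin K\pi x_1\sin K\pi x_2$, which is the test solution of [1] when $K=10$.

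## 3. Main Results

### 3.1 The critical learning rate

In this subsection Assumptions 2.1 and 2.2 hold, $\alpha,\delta\in(0,1)$ are fixed, $K$ is sufficiently large, and $h\le K^{-3}$. Let $\bar\chi(t)=\int\chi(t,x')\,dx'$, with $\bar\chi=\chi$ if $d=1$. Define
$$
M=\max_{\xi>0}\frac{\pi\xi^3}{\sinh(\pi\xi/2)}\approx2.18,\qquad
\Lambda=M\max_t\frac{\bar\chi(t)}{1+t^2},\qquad
\boxed{\eta_c=\frac{\sqrt m}{2\Lambda K}}. \tag{3.1}
$$
Let $\xi_*$ attain $M$.

Put $\nu_c(w)=\mathcal S(u_w-u_c)$, $\nu_f=\mathcal Su_f$ and $\Phi_f(\theta)=\langle\nu_f,\phi(\theta)\rangle$. Since $\nu=\nu_c-\nu_f$,
$$
L=L_c+\Psi+\text{const},\qquad L_c=\tfrac12|\nu_c|^2,\qquad\Psi(w)=-\frac1{\sqrt m}\sum_ra_r\Phi_f(w_r). \tag{3.2}
$$
The first lemma shows that $\Phi_f$ is nearly flat where the neurons start, and determines how fast it can grow far away.

**Lemma 3.1.** Let $\rho_0=2W\sqrt D+1$.

(a) If $|\theta|\le\rho_0$, then $|\Phi_f(\theta)|+|\nabla\Phi_f(\theta)|+|\nabla^2\Phi_f(\theta)|\lesssim e^{-c\sqrt K}$.

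(b) If $|z|\le\rho_0$ and $|\theta-z|\ge1$, then
$$
|\Phi_f(\theta)-\Phi_f(z)|\le(\Lambda+CK^{-1/4})K|\theta-z|^2 .
$$

(c) Let $\theta(t)=(K/\xi_*)(1,0,\dots,0,-t)$. Uniformly in $t\in[0,1]$,
$$
\Phi_f(\theta(t))=K|\theta(t)|^2\Big(-\frac{M\bar\chi(t)}{1+t^2}\sin(Kt)+O(K^{-1/4})\Big).
$$

To prove stagnation, we must also exclude that fitting the coarse scale slowly carries neurons to high frequencies. Set
$$
\kappa=\frac1{6d+12},\qquad N=\lceil K^\kappa\rceil,\qquad\ell=\frac W{6DN^2},
$$
and partition $\Theta$ into cubes of side $\ell$. For the tensor Chebyshev polynomials $T_{\mathbf i}$, let $Z_{\mathbf i}=m^{-1/2}\sum_ra_rT_{\mathbf i}(w_r(0)/W)$.

**Lemma 3.2.** With probability at least $1-\delta$, the following hold.

(a) $\|u_{w(0)}\|_{B_1}+\|u_c\|_{B_1}\lesssim1$.

(b) $\sum_{\mathbf i}(1+|\mathbf i|)^{-D-1}|Z_{\mathbf i}|\lesssim1$.

(c) If $m\ge K^{3/2}$, every cube of the partition contains at least $cmN^{-2D}$ of the $w_r(0)$.

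In Lemmas 3.3–3.5 we work on this event and assume $m\ge K^{3/2}$. Let
$$
U=\Big\{w:\ \max_r|w_r-w_r(0)|\le\ell,\quad|w-w(0)|^2\le\sqrt m\Big\}.
$$
The next two inequalities take the place of positivity of the Gram matrix.

**Lemma 3.3.** There are $T=e^{c_0N}$ and $H=CN^{2D+1}$, with $c_0>0$, such that $|\nabla\Phi_f(\theta)|\le1/T$ for $|\theta|\le\rho_0$, and for every $w\in U$,
$$
\max_r|\nabla_{w_r}L(w)|\le\frac1{\sqrt m}\Big(CN^D|\nabla L(w)|+\frac{1+|\nu_c(w)|}T\Big), \tag{3.3}
$$
$$
L_c(w)\le\langle\nabla L(w),w-w(0)\rangle+H|\nabla L(w)|+\frac{1+|w-w(0)|}T. \tag{3.4}
$$

Call $z\mapsto w$ a *local step* of size $\eta$ if
$$
\eta\le\sqrt{m/K},\qquad\max_r|w_r-z_r|\le1,\qquad F_z(w)\le L(z),
$$
and $w-z=-\eta\nabla L(p)$ for some $p\in\{z,w\}$. This notion covers both explicit and implicit updates. Our induction hypothesis is the following, with $C_0$ fixed in the proof of Lemma 3.4.

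**Condition 1:** At iteration $k$,
$$
L(k)\le L(0),\qquad\max_r|w_r(k)-w_r(0)|\le\ell/2,\qquad|w(k)-w(0)|\le C_0K^{1/3}.
$$

**Lemma 3.4.** Suppose $w(0),\dots,w(k+1)$ are joined by local steps with $\sum_{j\le k}\eta_j\le T$. If Condition 1 holds at $0,\dots,k$, it holds at $k+1$.

**Lemma 3.5.** Suppose Condition 1 holds at $z=w(k)$, and $\eta\le T$.

(a) If $\eta\le(1-\alpha)\eta_c$, every global minimizer of $F_z$ is a local step.

(b) If $\eta\le\sqrt{m/K}$, the GD step $w=z-\eta\nabla L(z)$ is local provided that
$$
L(w)\le L(z)-\tfrac\eta2|\nabla L(z)|^2. \tag{3.5}
$$
Inequality (3.5) is automatic when $\eta\le c$.

(c) If $\eta\le\sqrt{m/K}$, equation (2.5) has a solution that is a local step.

**Theorem 3.1 (Sharp threshold).** Suppose Assumptions 2.1 and 2.2 hold, and fix $\alpha,\delta\in(0,1)$. Let $K$ be sufficiently large, $h\le K^{-3}$ and $m\ge1$. With probability at least $1-\delta$, we have $L(0)\asymp K^4$ and the following.

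(i) Run IGD with $\eta_k\le(1-\alpha)\eta_c$. Alternatively, run GD with $\eta_k\le c$, or with steps $\eta_k\le\sqrt{m/K}$ satisfying (3.5). As long as $\sum_{j<k}\eta_j\le\exp(cK^\kappa)$,
$$
\|u_{w(k)}-u^*\|\ge\|u_f\|-CK^{-1/4}. \tag{3.6}
$$
If $m\ge K^{3/2}$, then also $L(k)\ge L(0)-C$.

(ii) If $m\ge K^2$ and $\eta\ge(1+\alpha)\eta_c$, then IGD satisfies $L(1)\le(1-c)L(0)$.

(iii) If $m\ge K^{3/2}$ and $\eta\le\sqrt{m/K}$, there is a sequence of solutions of (2.5) for which the conclusions of (i) hold.

**Remark 3.1.** In [1], the formulations (2.4) and (2.5) are treated as equivalent. Parts (ii) and (iii) show that they differ sharply for $m\ge K^2$ and $(1+\alpha)\eta_c\le\eta\le\sqrt{m/K}$. In this range $F_{w(0)}$ is nonconvex. It has a nearby stationary point that ignores the fine scale, and a global minimizer with much smaller loss.

**Remark 3.2.** Testing the limiting Gram matrix against $\nu_f$ and using Lemma 3.1(a) gives $\lambda_0\lesssim e^{-c\sqrt K}$. Any width requirement of the form $m\gtrsim\lambda_0^{-a}$, $a>0$, is therefore superpolynomial in $K$ for this problem.

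### 3.2 The loss above the threshold

From now on, Assumptions 2.1 and 2.2 are not needed unless stated.

**Lemma 3.6.** (a) We have $|\phi(\theta)|^2\lesssim(1+|\theta|)^3+h|\theta|^4$. If $|\theta|,|z|\le1/h$ and $\rho\ge1$, then
$$
|\phi(\theta)-\phi(z)|^2\lesssim\rho^4|\theta-z|^2+|\theta-z|^3+(|z|-\rho)_+^3. \tag{3.7}
$$

(b) For real $v$ with $\|v\|_{B_K}\le B$, there is a positive measure $\lambda$ on $\mathbb R^D$ with
$$
\int(1+|\theta|/K)^4d\lambda\lesssim BK,\qquad\Big\|v-\int\sigma_\theta\,d\lambda\Big\|_{C^2(\bar\Omega)}\lesssim BK^2e^{-2K}.
$$

**Theorem 3.2.** Fix $B$. Suppose that $K\ge1$, $hK\le1$, and
$$
\|u^*\|_{B_K}+\|u_{w(0)}\|_{B_K}\le B,\qquad\max_r|w_r(0)|\le\sqrt K. \tag{3.8}
$$
If $m\ge CK^2$, then for every $\eta>0$ and every $k\ge1$, IGD satisfies
$$
L(k)\le\min F_{w(0)}\lesssim K^4\Big(\frac{\sqrt m}{K\eta}+\frac1{\sqrt m}+e^{-4K}\Big). \tag{3.9}
$$

**Remark 3.3.** In the setting of Theorem 3.1, (3.9) reads
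$$
L(k)/L(0)\lesssim\eta_c/\eta+1/K .
$$
Any fixed relative loss is thus reached in one step, for large $K$, with $m\asymp K^2$ and a learning rate independent of $K$. By (5.7) below, no network with $m=o(K^2)$ approximates $u^*$ in $L^2$.

**Remark 3.4.** The conditions on $w(0)$ in (3.8) also hold, with probability at least $1-\delta$, for the standard Gaussian initialization of [1] when $K\ge C\log(m/\delta)$. This follows from the proof of Lemma 3.2(a) and a Gaussian tail bound. One may always enlarge $K$ in (3.8).

### 3.3 Solving the sub-optimization problem

Given $z$, $\eta$ and a tolerance $\varepsilon\in(0,1]$, put
$$
R=\sqrt{2\eta L(z)},\qquad\ell_0=\frac{c\,\varepsilon h^2}{\sqrt m\,(1+\sqrt{L(z)})},\qquad\mathcal G=\{\theta\in\ell_0\mathbb Z^D:|\theta|\le R\}.
$$

**Algorithm 1.** Start from $w=z$ and repeat the following $\lceil2m\log(1+2L(z)/\varepsilon)\rceil$ times. Among all replacements $w_r\leftarrow z_r+\theta$ with $r\in[m]$ and $\theta\in\mathcal G$, perform one that gives the least value of $F_z$.

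We count exact arithmetic operations and evaluations of $\sigma$, $f$ and $g$.

**Theorem 3.3.** Let $\rho\ge1$. Suppose $h(R+\max_r|z_r|)\le1$ and $\gamma:=C\eta(\rho^4+R)/m\le1/2$. Algorithm 1 returns $w$ with $F_z(w)\le L(z)$ and
$$
F_z(w)\le(1+4\gamma)\min_{\mathbb R^{mD}}F_z+\frac Cm\sum_r(|z_r|-\rho)_+^3+\varepsilon. \tag{3.10}
$$
For fixed $d$, its cost is polynomial in $m$, $1/h$, $L(z)$ and $1/\varepsilon$.

**Remark 3.5.** Take $\rho=\max\{1,\max_r|w_r(0)|\}$. The sum in (3.10) vanishes at the first step. After $k$ steps it is at most $|w(k)-w(0)|^3\le(2k\eta L(0))^{3/2}$. For bounded $k$, $\rho$ and $L(0)$, and a sufficiently fine grid, every step is therefore solved with vanishing error when $\eta=o(m^{2/3})$ and $\varepsilon\to0$.

**Theorem 3.4.** Suppose (2.2) and (3.8) hold, and let $1\le\tau\le e^{4K}$. Take
$$
m\ge C\tau^6K^2,\qquad\eta=\tau\sqrt m/K,\qquad h=m^{-3}.
$$
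Compute $w(1)$ from $w(0)$ by Algorithm 1 with tolerance $1/\tau$. The cost is polynomial in $m$, and
$$
L(1)+\|u_{w(1)}-u^*\|^2\lesssim K^4/\tau .
$$

**Corollary 3.1.** Suppose (2.2) and Assumptions 2.1 and 2.2 hold. Let $\varepsilon,\delta\in(0,1)$ and let $K$ be sufficiently large. There are $m$ and $1/h$, polynomial in $K$ and $1/\varepsilon$, for which both statements below hold with probability at least $1-\delta$.

- One implicit step computed by Algorithm 1 gives $\|u_{w(1)}-u^*\|\le\varepsilon$, at total cost polynomial in $K$ and $1/\varepsilon$.
- GD with any of the step rules in Theorem 3.1(i) has $\|u_{w(k)}-u^*\|\ge\|\chi\|/2$ for all $k\le\exp(cK^\kappa)$.

## 4. Conclusion and Discussion

On two-scale problems, IGD has a sharp critical learning rate. Below it, IGD shares the spectral bias of GD. Above it, the proximal problem moves neurons directly to the missing frequency. That problem remains tractable well beyond the threshold, which gives a superpolynomial advantage over GD in total cost.

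The results have several limits. The cost of Algorithm 1 is exponential in the dimension, and our polynomial exponents are large and not optimized. The stagnation bound uses grid collocation, a compactly supported initialization and a fine scale that vanishes near the boundary. It does not cover stochastic or nonmonotone methods. We also do not show that the Adam or L-BFGS inner iterations of [1, 2] reach the distant minimizer, and Theorem 3.1(iii) shows that stationarity alone does not ensure it. Finding cheaper inner solvers with this property, and extending the threshold to deep networks and nonlinear equations, are natural next problems.

## 5. Appendix

We use the Fourier transform
$$
P(\xi):=\int_{\mathbb R}\sigma'(t)e^{i\xi t}dt=\frac{\pi\xi}{\sinh(\pi\xi/2)},
$$
so that $M=\max\xi^2P(\xi)$. We also use $|\sigma^{(j)}(t)|\le C_je^{-2|t|}$ for $j\ge1$. In particular, $\sigma$, $\sigma'$ and $\sigma''$ have bounded variation on $\mathbb R$.

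### 5.1 Proof of Lemma 3.1

The boundary entries of $\nu_f$ vanish. Write $\mathcal Lu_f=\operatorname{Re}(e^{iKx_1}\chi_K)$. Then $\chi_K$ is supported in $\operatorname{supp}\chi$, and $\chi_K=K^2\chi+O(K)$ in every $C^j$ norm.

**Part (a).** Let $G=\chi_K\,\partial_\theta^{\mathbf j}\mathcal L\sigma_\theta$, with $|\mathbf j|\le2$ and $|\theta|\le\rho_0$. Analyticity of $\sigma$ and Leibniz's rule give $|\partial_x^{\mathbf i}G|\le K^2C^{|\mathbf i|+1}(\mathbf i!)^2$. Integrating by parts and optimizing the order yields $|\widehat G(\xi)|\lesssim K^2e^{-c\sqrt{|\xi|}}$. By Poisson summation,
$$
|\partial_\theta^{\mathbf j}\Phi_f(\theta)|\le\sum_{q\in\mathbb Z^d}\big|\widehat G\big(2\pi q/h-(K,0,\dots,0)\big)\big|.
$$
Each argument has length at least $K(1+|q|)$, which proves (a).

**Parts (b) and (c).** Let $I(\theta)=\int_\Omega\mathcal Lu_f\,\mathcal L\sigma_\theta\,dx$. Along any line parallel to an axis, the integrand has variation $O(K^3(1+|\omega|)^2)$. Apply the one-dimensional midpoint error bound in each variable. Since $h\le K^{-3}$,
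$$
|\Phi_f(\theta)-I(\theta)|\lesssim(1+|\omega|)^2. \tag{5.1}
$$

If $|\omega|\le K^{3/4}$, each integration by parts in $x_1$ gains a factor $K^{-1/4}$. Eight of them give $|I(\theta)|\lesssim(1+|\omega|)^2$. Since $1+|\omega|\lesssim|\theta-z|$, part (b) holds in this case.

Now let $|\omega|>K^{3/4}$. By oddness we may assume $\omega_1\ge0$. The last two terms of $\mathcal L\sigma_\theta$ in (2.3) contribute $O(K|\omega|)$ to $I$, by one integration by parts. The contribution of $\chi_K-K^2\chi$ to the remaining term is also $O(K|\omega|)$, because $\int_\Omega|\sigma''(\omega\cdot x+\beta)|\,dx\lesssim1/|\omega|$. Hence
$$
I(\theta)=-K^2(\omega^TA\omega)\operatorname{Re}J+O(K|\omega|),\qquad J=\int\chi(x)e^{iKx_1}\sigma''(\omega\cdot x+\beta)\,dx. \tag{5.2}
$$

Put $v=\omega/|\omega|$, $t=-\beta/|\omega|$, $\xi=Kv_1/|\omega|$ and $\Pi=\{y:v\cdot y=t\}$. Write $x=y+sv$ with $y\in\Pi$. Replacing $\chi(y+sv)$ by $\chi(y)$ changes $J$ by at most $C\int|s||\sigma''(|\omega|s)|\,ds\lesssim|\omega|^{-2}$. Integration in $s$ then gives
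$$
KJ=-i\frac K{|\omega|}\,\xi P(\xi)\int_\Pi\chi(y)e^{iKy_1}dy+O(K^{-1/2}). \tag{5.3}
$$

If $1-v_1^2\ge1/K$, the phase $Ky_1$ has tangential gradient of length at least $K^{1/2}$. The surface integral is then $O(K^{-1/2})$, and $|KJ|\lesssim K^{-1/4}$.

Otherwise $v=(1,0,\dots,0)+O(K^{-1/2})$, and we have
$$
\frac K{|\omega|}\xi P(\xi)=\frac{\xi^2P(\xi)}{v_1}\le M+\frac CK,\qquad\int_\Pi\chi=\bar\chi(t)+O(K^{-1/2}),
$$
$$
\omega^TA\omega=(1+O(K^{-1/2}))\frac{|\theta|^2}{1+t^2}.
$$

In both cases, (5.1)–(5.3) give $|\Phi_f(\theta)|\le(\Lambda+CK^{-1/4})K|\theta|^2$. Part (b) follows from (a) and $|\theta|\le(1+CK^{-3/4})|\theta-z|$.

For $\theta=\theta(t)$, formula (5.3) becomes $KJ=-iM\bar\chi(t)e^{iKt}+O(K^{-1/2})$. Substitution in (5.2) and (5.1) proves (c). ∎

### 5.2 Proof of Lemma 3.2

Fix $\psi\in C_c^\infty(\mathbb R^d)$ equal to one on $\bar\Omega$. By Cauchy–Schwarz, $\|v\|_{B_1}\lesssim\|\psi v\|_{H^{d+6}}$ for smooth $v$. This bounds $u_c$. Independence of the signs gives
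$$
\mathbb E\|\psi u_{w(0)}\|_{H^{d+6}}^2=\mathbb E\|\psi\sigma_{w_1(0)}\|_{H^{d+6}}^2\lesssim\mathbb E(1+|w_1(0)|)^{2d+12}\lesssim1 .
$$
It also gives $\mathbb EZ_{\mathbf i}^2\le1$. Markov's inequality proves (a) and (b), each with failure probability at most $\delta/3$.

There are $O(N^{2D})$ cubes, each of probability at least $cN^{-2D}$. By Chernoff's bound, (c) fails with probability at most $CN^{2D}\exp(-cmN^{-2D})$. This is below $\delta/3$ when $m\ge K^{3/2}$ and $K$ is large. ∎

### 5.3 Proof of Lemma 3.3

Fix $w\in U$ and put $\Theta'=[-W-\ell,W+\ell]^D$. Write $\|\cdot\|_{\Theta'}$ for the supremum norm there.

Let $Q$ be a polynomial of degree at most $N$ in each variable. Markov's inequality for polynomials states that $\|\partial_jQ\|_{\Theta'}\le N^2\|Q\|_{\Theta'}/W$. Choose a maximum point of $|Q|$ on $\Theta'$ and a nearest cube of the partition. Every neuron initialized in that cube now lies within $3\ell$ of the maximum point in each coordinate. By the choice of $\ell$, it satisfies $|Q(w_r)|\ge\|Q\|_{\Theta'}/2$. Lemma 3.2(c) gives
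$$
\|Q\|_{\Theta'}\lesssim N^D\Big(\frac1m\sum_rQ(w_r)^2\Big)^{1/2}. \tag{5.4}
$$

Write $\nu_c=\nu_c(w)$, $\Phi(\theta)=\langle\nu_c,\phi(\theta)\rangle$, and
$$
G=|\nabla L_c(w)|=\Big(\frac1m\sum_r|\nabla\Phi(w_r)|^2\Big)^{1/2}.
$$
The function $\tanh$ is holomorphic and bounded near the strip $|\operatorname{Im}t|\le1$. Thus $\Phi$ is holomorphic and bounded by $C|\nu_c|$ in a fixed complex neighborhood of $2\Theta$. Its Chebyshev coefficients on $\Theta$ and on $2\Theta$ are therefore $O(|\nu_c|e^{-c|\mathbf i|})$, by the standard estimate [27, Ch. 8] applied in each variable. Truncation gives a polynomial $Q$ as above with $\|\Phi-Q\|_{C^2(2\Theta)}\lesssim|\nu_c|e^{-cN}$.

Apply (5.4) to each $\partial_jQ$, use Markov's inequality again, and note that $\Phi(0)=0$. Absorbing powers of $N$ into the exponential, we obtain
$$
\|\Phi\|_{\Theta'}+\|\nabla\Phi\|_{\Theta'}\lesssim N^DG+|\nu_c|e^{-cN},\qquad\|\nabla^2\Phi\|_{\Theta'}\lesssim N^{D+2}G+|\nu_c|e^{-cN}. \tag{5.5}
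$$

Now decompose
$$
|\nu_c|^2=\frac1{\sqrt m}\sum_ra_r\big(\Phi(w_r)-\Phi(w_r(0))\big)+\frac1{\sqrt m}\sum_ra_r\Phi(w_r(0))-\int\Phi\,d\mu_c .
$$
We bound the three terms in turn.

- By Taylor's formula and $|w-w(0)|^2\le\sqrt m$, the first is at most $\langle\nabla L_c(w),w-w(0)\rangle+\|\nabla^2\Phi\|_{\Theta'}$.
- The second equals $\sum c_{\mathbf i}Z_{\mathbf i}$, where $c_{\mathbf i}$ are the Chebyshev coefficients of $\Phi$ on $\Theta$. Use $|c_{\mathbf i}|\le2^D\|\Phi\|_{\Theta'}$ for $|\mathbf i|\le N$ and exponential decay otherwise. By Lemma 3.2(b), this term is $O(N^{D+1}\|\Phi\|_{\Theta'}+|\nu_c|e^{-cN})$.
- The third is $O(\|\Phi\|_{\Theta'})$.

With (5.5), these bounds give
$$
2L_c(w)\le\langle\nabla L_c(w),w-w(0)\rangle+CN^{2D+1}G+C|\nu_c|e^{-cN}.
$$
The last term is at most $L_c(w)+Ce^{-2cN}$.

Finally, Lemma 3.1(a) gives $|\nabla_{w_r}\Psi|\lesssim m^{-1/2}e^{-c\sqrt K}$ and $|\nabla\Psi|\lesssim e^{-c\sqrt K}$. We may therefore replace $\nabla L_c$ by $\nabla L$ at an exponentially small cost. For $c_0$ small enough, (5.5) gives (3.3) and the last display gives (3.4). ∎

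### 5.4 Proof of Lemma 3.4

On the convex set where all neurons have norm at most $\rho_0$, we have $|\nabla\Psi|\le1/T$. Hence Condition 1 implies $L_c(w(k))\le L_c(w(0))+1\lesssim1$ for large $K$.

**Step 1: the new iterate lies in $U$.** Let $z$ satisfy Condition 1. Suppose $\eta\le T$, $\max_r|w_r-z_r|\le1$ and $F_z(w)\le L(z)$. By (3.2),
$$
L_c(w)+\frac{|w-z|^2}{2\eta}\le L_c(z)+\frac{|w-z|}T .
$$
Young's inequality and (2.3) give
$$
L_c(w)\lesssim1,\qquad|w-z|^2\lesssim\eta,\qquad|\nabla_{w_r}L(z)|+|\nabla_{w_r}L(w)|\lesssim m^{-1/2}. \tag{5.6}
$$
In a local step, each neuron thus moves by at most $C\eta/\sqrt m\le CK^{-1/2}\le\ell/2$. Also,
$$
|w(k+1)-w(0)|\le C_0K^{1/3}+C(m/K)^{1/4}\le m^{1/4}.
$$
Hence $w(k+1)\in U$.

**Step 2: distance in terms of path length.** Set
$$
X=\max_{j\le k+1}|w(j)-w(0)|,\qquad s_j=|w(j+1)-w(j)|,\qquad S=\sum_{j\le k}s_j,\qquad\zeta=\frac{1+X}T,
$$
$$
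E_j=L_c(w(j))+\Psi(w(j))-\Psi(w(0))+2\zeta .
$$
Then
$$
L_c(w(j))+\zeta\le E_j\le L_c(w(j))+3\zeta,\qquad E_j-E_{j+1}\ge\frac{s_j^2}{2\eta_j}.
$$
Let $g_j=\nabla L(p_j)$ be the gradient used in step $j$, so that $s_j=\eta_j|g_j|$. We have
$$
|w(j+1)-w(0)|^2-|w(j)-w(0)|^2=-2\eta_j\langle g_j,p_j-w(0)\rangle\pm s_j^2,
$$
with the plus sign for an explicit step and the minus sign for an implicit one.

By (3.4), the first term on the right is at most $-2\eta_jL_c(p_j)+2Hs_j+2\eta_j\zeta$. For an explicit step, $s_j^2\le2\eta_j(L_c(p_j)+2\zeta)$. In both cases the increment is at most $2Hs_j+6\eta_j\zeta$. Summing gives
$$
X^2\le2HS+6(1+X).
$$

**Step 3: path length in terms of distance.** Inequality (3.4) and the monotonicity of $E_j$ give $E_{j+1}\le(X+H)|g_j|+4\zeta$. We distinguish three kinds of steps.

- The steps with $E_j<16\zeta$ form a terminal segment. By Cauchy–Schwarz, their total length is at most $(32\zeta T)^{1/2}=(32(1+X))^{1/2}$.
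- If $E_{j+1}\le E_j/2$, then $s_j\le2X\le4X\log(E_j/E_{j+1})$.
- For every other step, $E_{j+1}>E_j/2\ge8\zeta$, so $(X+H)|g_j|\ge E_j/4$. Since $s_j|g_j|\le2(E_j-E_{j+1})$, we get $s_j\le8(X+H)\log(E_j/E_{j+1})$.

Now $\log(E_0/E_{k+1})\le\log(2+TL_c(w(0)))\lesssim N$. Therefore $S\lesssim N(X+H)$. Combining this with Step 2 gives
$$
X\lesssim HN\lesssim K^{1/3},\qquad S\lesssim HN^2 .
$$
These constants do not depend on $C_0$, so the first bound fixes $C_0$.

**Step 4: individual neurons.** By (3.3) and (5.6),
$$
|w_r(k+1)-w_r(0)|\lesssim\frac{N^DS+1}{\sqrt m}\lesssim\frac{N^{3D+3}}{\sqrt m}\lesssim K^{-1/4}.
$$
This is below $\ell/2$ for large $K$, because $\ell\asymp K^{-2\kappa}$ and $2\kappa\le1/9$. Local steps do not increase $L$, so Condition 1 holds at $k+1$. ∎

### 5.5 Proof of Lemma 3.5

**Part (a).** Let $w$ minimize $F_z$. Apply Lemma 3.1(a) to the neurons that move by at most one, and Lemma 3.1(b) to the others. This gives
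$$
\Psi(w)-\Psi(z)\ge-\frac{|w-z|}T-(1+o(1))\frac{|w-z|^2}{2\eta_c}.
$$
Since $F_z(w)\le L(z)$ and $\eta\le(1-\alpha)\eta_c$,
$$
L_c(w)+\frac{\alpha|w-z|^2}{4\eta}\le L_c(z)+\frac{|w-z|}T .
$$
Thus $|\nu_c(w)|\lesssim1$ and $|w-z|^2\lesssim\eta\lesssim\sqrt m/K$.

Suppose $t:=|w_r-z_r|>1$ for some $r$. Put $\Delta=m^{-1/2}a_r(\phi(w_r)-\phi(z_r))$. By (2.3), $|\Delta|\lesssim t^2/\sqrt m\lesssim1$. Resetting $w_r$ to $z_r$ cannot decrease $F_z$. With Lemma 3.1(b), this yields
$$
\frac{t^2}{2\eta}\le\langle\nu_f,\Delta\rangle-\langle\nu_c(w),\Delta\rangle+\frac{|\Delta|^2}2\le\frac{(\Lambda+o(1))K+C}{\sqrt m}\,t^2=(1+o(1))\frac{t^2}{2\eta_c},
$$
a contradiction. So no neuron moves by more than one. The step is local because $w$ is stationary and $\eta_c\le\sqrt{m/K}$.

**Part (b).** Condition 1 gives $|\nabla_{w_r}L(z)|\lesssim m^{-1/2}$, so each neuron moves by $O(K^{-1/2})$. For a GD step, (3.5) is exactly $F_z(w)\le L(z)$.

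If $\eta\le1$, then $|\nu_c|\lesssim1$ on the segment from $z$ to $w$. By (2.3), (3.2) and Lemma 3.1(a), the Hessian of $L$ has bounded operator norm there. This proves (3.5) for $\eta\le c$.

**Part (c).** Minimize $F_z$ subject to $\max_r|w_r-z_r|\le1$. The minimizer satisfies (5.6). If $|w_r-z_r|=1$, optimality in the inward radial direction gives $1/\eta\le|\nabla_{w_r}L(w)|\lesssim m^{-1/2}$. This contradicts $\eta\le\sqrt{m/K}$. The minimizer is therefore interior and solves (2.5). ∎

### 5.6 Proof of Theorem 3.1

We work on the event of Lemma 3.2. There $|\nu_c(w(0))|\lesssim1$ and $|\nu_f|^2=K^4(\|\chi\|^2/2+o(1))$. Hence $L(0)=\frac12|\nu_f|^2+O(K^2)\asymp K^4$.

**Parts (i) and (iii).** Each $\sigma_\theta$ is bounded and monotone along lines. Integration by parts in $x_1$ gives, for every $w$,
$$
|\langle u_w,u_f\rangle_{L^2}|\lesssim\sqrt m/K,\qquad|\langle u_c,u_f\rangle_{L^2}|\lesssim1/K. \tag{5.7}
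$$
We also have $\|u^*-u_w\|\ge\langle u^*-u_w,u_f\rangle_{L^2}/\|u_f\|$. This proves (3.6) for all $w$ when $m<K^{3/2}$.

Let $m\ge K^{3/2}$. Lemmas 3.4 and 3.5 give Condition 1 by induction, as long as $\sum_{j<k}\eta_j\le T$. For (iii), use the solutions in Lemma 3.5(c). By (3.2),
$$
L(k)-L(0)\ge-L_c(w(0))-C_0K^{1/3}/T\ge-C .
$$
Moreover, $\|u_{w(k)}\|_{C^1}\lesssim1+|w(k)-w(0)|\lesssim K^{1/3}$. Integration by parts gives $|\langle u_{w(k)},u_f\rangle_{L^2}|\lesssim K^{-2/3}$, and (3.6) follows.

**Part (ii).** Choose a fixed interval in $(0,1)$ on which
$$
\frac{M\bar\chi(t)}{1+t^2}\ge\Lambda\frac{1+\alpha/2}{1+\alpha}.
$$
Let $t_1,\dots,t_J$ be its points with $\sin(Kt_i)=-1$, so that $cK\le J\le K$. Write $\theta_i=\theta(t_i)$.

Take $q=\lfloor c_1\sqrt m\rfloor$, with $c_1\in(0,1]$ to be chosen. Since $m\ge K^2$, we have $qJ\le m$. For each $i$, move $q$ neurons to the positions $a_r\theta_i$, using disjoint sets of neurons. Call the resulting weights $v$.

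Because $\sigma$ is odd,
$$
\nu(v)=-\nu_f+V+Y,\qquad V=\frac q{\sqrt m}\sum_i\phi(\theta_i).
$$
Here $Y$ is $\nu_c(w(0))$ minus the former contributions of the moved neurons, so $|Y|\lesssim1+qJ/\sqrt m\lesssim K$. The $t_i$ are $2\pi/K$ apart. Exponential decay of $\sigma'$ and $\sigma''$ gives $\sum_i|\mathcal L\sigma_{\theta_i}|\lesssim K^2$ pointwise, while $\sum_i|\sigma_{\theta_i}|\le K$. Hence $|V|\lesssim c_1K^2$.

The proximal term satisfies
$$
\frac{|v-w(0)|^2}{2\eta}\le\frac{\Lambda+o(1)}{1+\alpha}\cdot\frac{qK}{\sqrt m}\sum_i|\theta_i|^2 .
$$
Use Lemma 3.1(c) to bound $\langle\nu_f,V\rangle$ from below. We obtain
$$
\begin{aligned}
F_{w(0)}(v)-L(0)&\le-\Big(\frac{\Lambda\alpha}{2(1+\alpha)}-o(1)\Big)\frac{qK}{\sqrt m}\sum_i|\theta_i|^2+Cc_1^2K^4+CK^3\\
&\le-(c\,c_1-Cc_1^2)K^4+CK^3 .
\end{aligned}
$$
Choose $c_1$ small and then $K$ large. Since $L(1)\le F_{w(0)}(v)$, part (ii) follows. ∎

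### 5.7 Proof of Lemma 3.6

**Part (a).** For $|\omega|\ge1$, choose $j$ with $|\omega_j|\ge|\omega|/\sqrt d$. On every grid line in direction $j$, the average of $e^{-4|\omega\cdot x+\beta|}$ is $O(h+1/|\omega|)$. Together with (2.3), this proves the first bound. In particular, $|\phi(\theta)|^2\lesssim(1+|\theta|)^3$ when $|\theta|\le1/h$.

For (3.7), consider three cases.

- If $|z|\le2\rho$ and $|\theta-z|\le1$, use the gradient bound in (2.3).
- If $|z|\le2\rho$ and $|\theta-z|>1$, the left side is $O(\rho^3+|\theta-z|^3)$.
- If $|z|>2\rho$, the left side is $O(|z|^3+|\theta-z|^3)$, and $|z|\le2(|z|-\rho)$.

**Part (b).** Start from $P(1)e^{it}=\int\sigma'(t+\beta)e^{-i\beta}d\beta$. Take $t=\xi\cdot x$ and truncate to $|\beta|\le\beta_0:=\sqrt d|\xi|+K$. The error in $C^2(\bar\Omega)$ is $O((1+|\xi|)^2e^{-2K})$. Integration by parts turns the truncated integral into
$$
\sigma(t+\beta_0)e^{-i\beta_0}-\sigma(t-\beta_0)e^{i\beta_0}+i\int_{-\beta_0}^{\beta_0}\sigma(t+\beta)e^{-i\beta}d\beta .
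$$
This is a superposition of neurons with total mass $O(K+|\xi|)$ and weights $|\theta|\lesssim K+|\xi|$.

Integrate against a representing measure for $v$ with weighted mass at most $2B$, and take real parts. This gives a signed measure satisfying both bounds. Since $\sigma_{-\theta}=-\sigma_\theta$, reflecting its negative part makes it positive. ∎

### 5.8 Proof of Theorem 3.2

Let $C_1K$ be the bound on the weighted mass in Lemma 3.6(b). For $m\ge C_1^2K^2$, put $q=C_1K/\sqrt m\le1$. Apply that lemma to $u^*-(1-q)u_{w(0)}$, whose norm is at most $B$. Add mass at $\theta=0$, where $\sigma_0=0$, so that $\lambda$ has total mass $C_1K$. Under the probability measure $\lambda/(C_1K)$, we then have $\mathbb E(1+|\theta|/K)^4\le2$.

Independently for each $r$, let $v_r=w_r(0)$ with probability $1-q$. Otherwise let $v_r=a_r\theta_r$, where $\theta_r\sim\lambda/(C_1K)$. Then
$$
\mathbb Eu_v=(1-q)u_{w(0)}+\int\sigma_\theta\,d\lambda,\qquad|\mathbb E\nu(v)|\lesssim K^2e^{-2K}.
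$$
Since $hK\le1$, Lemma 3.6(a) gives $|\phi(\theta)|^2\lesssim K^3(1+|\theta|/K)^4$. By independence,
$$
\mathbb E|\nu(v)-\mathbb E\nu(v)|^2\le\frac1m\sum_r\mathbb E|\phi(v_r)-\phi(w_r(0))|^2\lesssim qK^3\lesssim\frac{K^4}{\sqrt m}.
$$
Also, $\mathbb E|v-w(0)|^2\lesssim mqK^2\lesssim\sqrt mK^3$.

These three estimates bound $\mathbb EF_{w(0)}(v)$, and hence the minimum, as in (3.9). IGD does not increase the loss, so the bound holds for all $k\ge1$. ∎

### 5.9 Proof of Theorem 3.3

Leaving a neuron unchanged is an allowed replacement, so $F_z$ never increases.

A global minimizer $v^*$ satisfies $|v^*-z|\le R$. Round each coordinate of $v^*-z$ toward zero to obtain $v\in z+\mathcal G^m$. The proximal term does not increase, and (2.3) gives $|\nu(v)-\nu(v^*)|\lesssim\sqrt m\,\ell_0h^{-2}$. Since $|\nu(v^*)|\le\sqrt{2L(z)}$, the choice of $\ell_0$ gives $F_z(v)\le\min F_z+\varepsilon/6$.

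Let $w$ be the current point, and let $w^{(r)}$ be $w$ with $w_r$ replaced by $v_r$. Put $\Delta_r=m^{-1/2}a_r(\phi(v_r)-\phi(w_r))$. Expanding the squares gives the identity
$$
\sum_r\big(F_z(w^{(r)})-F_z(w)\big)=F_z(v)-F_z(w)-\frac12\Big|\sum_r\Delta_r\Big|^2+\frac12\sum_r|\Delta_r|^2 .
$$
Compare both $\phi(v_r)$ and $\phi(w_r)$ with $\phi(z_r)$, and apply (3.7). With $E=Cm^{-1}\sum_r(|z_r|-\rho)_+^3$, we get
$$
\frac12\sum_r|\Delta_r|^2\le\frac{C(\rho^4+R)}m\big(|v-z|^2+|w-z|^2\big)+E\le\gamma\big(F_z(v)+F_z(w)\big)+E .
$$

The next point $w^+$ is at least as good as the average of the $m$ candidates $w^{(r)}$. Setting $\bar F=((1+\gamma)F_z(v)+E)/(1-\gamma)$, we obtain
$$
F_z(w^+)-\bar F\le\Big(1-\frac{1-\gamma}m\Big)\big(F_z(w)-\bar F\big).
$$
After $t$ iterations, $F_z(w)\le\bar F+e^{-t/(2m)}L(z)$. Since $\bar F\le(1+4\gamma)F_z(v)+2E$, this proves (3.10).

Each iteration tests $m|\mathcal G|$ candidates, each at cost $O(h^{-d})$. Finally, $|\mathcal G|\lesssim(1+R/\ell_0)^D$ and $R\le1/h$, which gives the stated cost. ∎

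### 5.10 Proofs of Theorem 3.4 and Corollary 3.1

By (3.8), $L(0)\lesssim K^4$, so $R\lesssim\sqrt\eta K^2$. Take $\rho=\sqrt K$. Since $\eta\ge1$,
$$
\gamma\lesssim\frac{\eta^{3/2}K^2}m=\Big(\frac{\tau^6K^2}m\Big)^{1/4}.
$$
The width assumption thus gives $\gamma\le1/2$. It also gives $R^3\lesssim mK^4\le m^3$, and hence $h(R+\rho)\le1$. The sum in (3.10) vanishes, so Theorems 3.2 and 3.3 yield
$$
L(1)\le3\min F_{w(0)}+1/\tau\lesssim K^4/\tau
$$
at cost polynomial in $m$.

Let $v=u_{w(1)}-u^*$. Since $|w(1)-w(0)|\le R$,
$$
\|v\|_{C^3}\lesssim K^3+\frac1{\sqrt m}\sum_r(1+|w_r(1)|)^3\lesssim K^3+\sqrt m\rho^3+\frac{R^3}{\sqrt m}\lesssim\sqrt mK^4 .
$$
The midpoint rule therefore gives
$$
\|\mathcal Lv\|^2+\|v\|_{L^2(\Gamma)}^2\lesssim L(1)+h\|v\|_{C^3}^2\lesssim\frac{K^4}\tau+\frac{K^8}{m^2}\lesssim\frac{K^4}\tau .
$$
Estimate (2.2) completes the proof of Theorem 3.4.

For the corollary, (3.8) holds on the event of Lemma 3.2 when $K$ is large. Choose $\tau=CK^4/\varepsilon^2$, $m=\lceil C\tau^6K^2\rceil$ and $h=m^{-3}$. Theorem 3.4 gives the first statement. The GD step sizes are at most $\sqrt m$, which is polynomial in $K$. Theorem 3.1(i), with a smaller $c$, therefore gives the second. ∎
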